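\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,algorithm,algorithmic,amsmath,amsthm,amsfonts,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\W{\mathcal{W}} \def\P{\mathcal{P}}
\def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\u{\mathbf{u}} \def\v{\mathbf{v}} \def\g{\mathbf{g}} \def\eps{\varepsilon}

\title{Decentralized Group Distributionally Robust Optimization\\
with Near-Optimal Rates for Every Pair of Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider group distributionally robust optimization (GDRO) on a network of $m$ workers, and ask how well the model of worker $i$ can perform on the data of worker $j$ after $T$ communication rounds.
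Known guarantees treat all pairs alike, depend on the spectral gap, and say nothing until the whole network has mixed.
We show that, up to logarithmic factors, only the distance between the two workers matters.
With $O(\eps^{-2}\log m)$ samples per worker, one run of our algorithm achieves excess risk $\eps+\widetilde O(\dist(i,j)/T)$ for \emph{all pairs simultaneously}.
This holds on every graph, with links of different speeds, and under any number of adversarial link failures.
Each link carries one vector at a time, and the algorithm needs no gossip matrix, spanning tree or consensus step.
Its main ingredient is a splitting method in which every link and every worker doubles its own weight when its multiplier overflows.
The dependence on distance is optimal for each pair among zero-respecting methods.
The algorithm also competes with personalized models that vary slowly across the graph. For that task, its $O((\log m)/T)$ excess disagreement between neighbors at constant accuracy is optimal among all algorithms, even those with unbounded messages.
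\end{abstract}

\section{Introduction}
In decentralized learning, $m$ workers train models while talking only to their neighbors in a graph.
When their data distributions $\P_1,\dots,\P_m$ differ, a model with small average risk can still serve some workers badly.
Group distributionally robust optimization (GDRO) therefore targets the worst local risk~\citep{mohri,sagawa}.
With $R_i(\w)=\E_{\z\sim\P_i}[\ell(\w;\z)]$, its optimal value is
\begin{equation}\label{eq:gdro}
R^*=\min_{\w\in\W}\max_{i\in[m]}R_i(\w).
\end{equation}

\citet{bai} recently gave guarantees for~(\ref{eq:gdro}) that apply to the model $\w^{(i)}$ that each worker actually holds.
They bound the largest of the cross-worker errors $R_j(\w^{(i)})-R^*$ of each model.
To reach $\eps$, they use $O(\eps^{-2}\log m)$ samples per worker and $O(\eps^{-2}\rho^{-1/2}\log^2m)$ rounds, where $\rho$ is the spectral gap.
Every update waits for a near-consensus of the entire network, which on a ring takes order $m\log m$ rounds.
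Faster consensus would not remove the underlying limitation, because any bound on the largest error is vacuous until information has crossed the network.

Unlike the average risk, however, the GDRO objective consists of $m$ separate requirements, and each error $R_j(\w^{(i)})-R^*$ is meaningful alone.
Suppose that only workers $i$ and $j$ had data and everyone else served as their relay.
First-order methods would then be limited to an error of order $\dist(i,j)/T$.
Can one run attain this limit for all $m^2$ pairs, although the pairs share the links and each worker outputs a single model?

In this paper, we show that it can. With the same order of samples as \citet{bai}, we obtain
\begin{equation}\label{eq:main}
R_j(\w^{(i)})-R^*\le\eps+\widetilde O\left(\frac{\dist(i,j)}{T}\right)\qquad\text{for all }i,j\in[m].
\end{equation}
Here $\dist$ is the shortest travel time over the links that never fail.
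A bottleneck, slow link or failure thus affects the bound only for pairs whose distance it increases.

Two difficulties arise.
First, (\ref{eq:main}) calls for an $\widetilde O(1/T)$ disagreement on \emph{every} link, whereas standard primal-dual analyses control a sum over links.
We let each link double its penalty and erase its multiplier whenever the multiplier leaves a fixed ball.
This never increases a suitable potential, so each link doubles only $O(\log m)$ times.
Second, the workers do not know $R^*$ and have no time to agree on it.
We let each worker run its own bisection, and blend the outcomes where neighboring workers decide differently.
Our contributions are as follows.
\begin{compactitem}
\item We give a local routine that tests a target risk level with $O((\log m)/T)$ disagreement on every link (Theorem~\ref{thm:test}).
\item We build from it a fully decentralized algorithm satisfying~(\ref{eq:main}), even against a stronger personalized benchmark (Theorem~\ref{thm:dec}). In particular, $\widetilde O(\mathrm{diam}/\eps)$ rounds solve~(\ref{eq:gdro}) under arbitrary link failures, where $\mathrm{diam}$ is the diameter of the surviving network.
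\item We prove that the dependence on distance cannot be improved by zero-respecting methods (Theorem~\ref{thm:pair}), and that no algorithm avoids the factor $\log m$ in the disagreement under the personalized benchmark (Theorem~\ref{thm:log}).
\end{compactitem}

\section{Related Work}
\textbf{Group distributionally robust optimization.}
Centralized GDRO needs $\Omega(m/\eps^2)$ samples~\citep{soma}, and $O(m\eps^{-2}\log m)$ suffice~\citep{zhang}.
\citet{lanzhang} study its round complexity with a central server.
Over graphs, \citet{srivastava} use an epigraph formulation, \citet{issaid} and \citet{zecchin} regularize the dual variable, and \citet{luo} find stationary points of nonconvex finite maxima.
The closest work is \citet{bai}, from which we take the problem, the assumptions and the two architectures.
To our knowledge, no earlier bound adapts to the distance between the two workers.

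\textbf{Decentralized primal-dual methods.}
For nonsmooth average risks, $O(1/\eps)$ rounds are achieved by \citet{lan} and \citet{scaman}, and are necessary for span-type methods~\citep{arjevani,scaman}.
The network enters through its spectrum, or through its diameter if a spanning tree is used.
Routing on a fixed tree cannot give~(\ref{eq:main}), since every spanning tree of a ring puts two neighbors at distance $m-1$.
Our link update is the known edge-based Peaceman--Rachford step~\citep{lions,sherson,bastianello}, and our local steps follow the sliding idea of \citet{lan}.
Adaptive penalties have also been used before~\citep{he,song}.
What we add is the rule that doubles and resets, together with its guarantee for each link.

\textbf{Local and maximum-norm guarantees.}
\citet{sherman} obtains an $O((\log m)/T)$ rate for $\ell_\infty$ regression through area convexity, which suggested to us that such a rate might be possible here.
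Counting doublings against a total weight goes back to reweighting methods such as that of \citet{clarkson}.
Asking that disagreement grow with distance is familiar from gradient clock synchronization~\citep{fan}.
Proximity constraints between neighboring models are studied for average losses by \citet{koppel}.
Lower bounds from graphs of large girth are standard in distributed computing~\citep{linial,kuhn}.

\section{Preliminaries}
Norms are Euclidean, and $m\ge2$. We use the assumptions of \citet{bai}, up to a translation and a factor $\sqrt2$ in $D$.
\begin{assumption}\label{ass:domain}
$\W\subset\R^d$ is compact and convex, contains $\mathbf0$, and satisfies $\|\w\|\le D$ for all $\w\in\W$.
\end{assumption}
\begin{assumption}\label{ass:loss}
Each $R_i$ is convex on $\W$, and $\E_{\z\sim\P_i}[\nabla\ell(\w;\z)]$ is a subgradient of $R_i$ at $\w$. Moreover, $0\le\ell(\w;\z)\le1$ and $\|\nabla\ell(\w;\z)\|\le G$ for all $\w\in\W$ and all $\z$.
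\end{assumption}

\textbf{Communication network.}
Workers operate for $T$ synchronous rounds on an undirected graph $([m],\mathcal E)$.
A link $e$ needs an integer number $h_e\ge1$ of rounds to carry one message in each direction, and a message is one vector or one scalar.
To cover compression, a vector may arrive with an additive error of norm at most $D/T$, provided the sender knows the error.
Links may fail permanently, after which they deliver nothing in either direction.
Failures and errors may depend on the entire past, but not on future samples or coin flips.

A link \emph{survives} if it never fails, and $\dist(i,j)$ is the least value of $\sum_eh_e$ over paths of surviving links from $i$ to $j$.
Of the network, a worker knows only its own links and an upper bound on $m$.
The usual model has $h_e\equiv1$ and no failures.

\textbf{Benchmark.}
For $\gamma\ge0$, define
\[
R^*_\gamma=\min\Big\{\max_{i\in[m]}R_i(\u_i)\ :\ \u_1,\dots,\u_m\in\W,\ \ \|\u_i-\u_j\|\le\gamma\ \ \forall\{i,j\}\in\mathcal E\Big\}.
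\]
Then $0\le R^*_\gamma\le R^*\le1$, and $R^*_0=R^*$ on a connected graph.
A positive $\gamma$ lets the comparator personalize its models.
We write $\Pi$ for the projection onto $\{(\v,\v')\in\R^{2d}:\|\v-\v'\|\le\gamma\}$.

\section{Semi-decentralized GDRO}\label{sec:semi}
We first allow a lightweight server, whose only job is to search for the optimal value. The routine developed here runs entirely on the graph and is reused in Section~\ref{sec:dec}.

\subsection{Error Decomposition}
Each $R_j$ is $G$-Lipschitz. Hence, for any path $\mathcal Q$ from $i$ to $j$,
\begin{equation}\label{eq:decomp}
R_j(\w^{(i)})-R^*_\gamma\le
\underbrace{R_j(\w^{(j)})-R^*_\gamma}_{\text{own risk}}
+G\sum_{\{k,l\}\in\mathcal Q}\underbrace{\|\w^{(k)}-\w^{(l)}\|}_{\text{link disagreement}}.
\end{equation}
We apply~(\ref{eq:decomp}) after averaging over time.
In contrast, \citet{bai} pay for the distance between the iterates at every update, which requires consensus at every update.
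In~(\ref{eq:decomp}), differences from different rounds may cancel.

\textbf{Analysis of the link disagreement.}
In a splitting method, the multiplier of a link accumulates the differences between its endpoints.
The usual potential bounds the sum of the squared multipliers, so it allows one of them to be as large as $\sqrt{|\mathcal E|}D$.
We give each multiplier a weight. When the multiplier leaves a ball of radius $4D$, we reset it and double the weight.
The reset releases enough potential to pay for the doubling.
A weight is thus at most polynomial in $m$, while only $O(D)$ disagreement accumulates between two doublings.

\textbf{Analysis of the own risk.}
Given a level $\theta_j$, we treat $R_j(\w^{(j)})\le\theta_j$ as one more constraint, with a scalar multiplier and a weight that obey the same rule.
The dual weights never need to be normalized.
A large weight signals that some level is too low.

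\subsection{Framework Design and Instantiation}
The routine receives levels $\theta_i\in[0,1]$, an accuracy $\xi\in(0,1]$, an integer $\lambda\ge\ln(2m)$ and a number of rounds $1\le\tau\le T$. It sets $\sigma^2=25D^2G^2+5$ and
\begin{equation}\label{eq:params}
n=\frac{625\sigma^2\lambda}{\xi^2},\quad b=\Big\lceil\frac n\tau\Big\rceil,\quad\pi=\frac n{b\tau},\quad
\alpha=\frac{\xi}{25\sigma^2},\quad\eta=5D^2\alpha,\quad K=11\lambda.
\end{equation}

Worker $i$ keeps an iterate $\x_i$, a multiplier $p_i$ and a weight $q_i$.
A link $e=\{i,j\}$ divides time into \emph{slots} of $h_e$ rounds and has two \emph{records}, both stored at both endpoints.
A record $r$ consists of a weight $a_r$ and a vector $\y_r=(\y_{r,i},\y_{r,j})\in\R^{2d}$.
The two records are active in alternate slots, so that one is in use while the other waits for its messages. We write $r(e)$ for the active one.

Each worker takes $b$ local steps per round. In a step, with probability $\pi$ it draws $\z\sim\P_i$ and sets $(\g,c)=(\nabla\ell(\x_i;\z),\ \ell(\x_i;\z)-\theta_i)$. Otherwise it sets $(\g,c)=(\mathbf0,0)$. It then updates
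\begin{equation}\label{eq:local}
\begin{split}
\x_i&\leftarrow\argmin_{\x\in\W}\Big\{q_i\|\x-(\x_i-\eta p_i\g)\|^2+\sum_{e\ni i}\frac{2a_{r(e)}}{bh_e}\|\x-\y_{r(e),i}\|^2\Big\},\\
p_i&\leftarrow\max\{0,\ p_i+\alpha c\}.
\end{split}
\end{equation}
The first update is a single projection onto $\W$. Each worker draws $n$ samples in expectation.

At the end of a slot, each endpoint sends the average of the $bh_e$ iterates it produced in that slot.
One slot later, both endpoints hold the same pair $\hat\x=(\hat\x_i,\hat\x_j)$ of averages, errors included.
They update the record $r$ that was active while those iterates were produced:
\begin{equation}\label{eq:link}
\y_r\leftarrow(2\Pi-I)(2\hat\x-\y_r).
\end{equation}
For $\gamma=0$, the map $2\Pi-I$ swaps the two halves of its argument. Algorithm~\ref{alg:test} gives the full routine.

\begin{algorithm}[t]
\caption{\textsc{LevelTest}$(\{\theta_i\}_{i\in[m]},\xi,\lambda,\tau)$}\label{alg:test}
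\begin{algorithmic}[1]
\STATE Set $\x_i=\mathbf0$, $p_i=0$, $q_i=1$ for all workers, and $\y_r=\mathbf0$, $a_r=1$ for all records
\FOR{$t=1,\dots,\tau$}
\STATE \textbf{At each worker $i$, repeat $b$ times:}
\STATE \quad Form $(\g,c)$ and apply~(\ref{eq:local}); \textbf{if} $p_i>1$ \textbf{then} $q_i\leftarrow2q_i$ and $p_i\leftarrow0$
\STATE \textbf{At both ends of each link whose slot ends now:}
\STATE \quad If expected messages are missing, discard the link and its records
\STATE \quad If they arrived, apply~(\ref{eq:link}); \textbf{if} $\|\y_r\|>4D$ \textbf{then} $a_r\leftarrow2a_r$ and $\y_r\leftarrow\mathbf0$
\STATE \quad Send the average iterate of the slot that just ended
\ENDFOR
\STATE Worker $i$ returns the average $\v_i$ of the $b\tau$ iterates it produced
\STATE Worker $i$ raises an \emph{alarm} if $q_i\ge2^K$, or if $a_r\ge2^K$ for a record it still holds
\end{algorithmic}
\end{algorithm}

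\begin{theorem}\label{thm:test}
Under Assumptions~\ref{ass:domain} and~\ref{ass:loss}, Algorithm~\ref{alg:test} satisfies the following for each worker $i$.
\begin{compactenum}[(i)]
\item If $i$ raises no alarm and $e=\{i,j\}$ survives, then $\|\v_i-\v_j\|\le\gamma+165\lambda Dh_e/\tau$.
\item The probability that $i$ raises no alarm and $R_i(\v_i)>\theta_i+\xi$ is at most $e^{-\lambda}$.
\item Suppose $\theta_j\ge R^*_\gamma$ for every $j$ within distance $\tau$ of $i$, measured over the links alive when the routine starts. Then $i$ raises an alarm with probability at most $e^{-\lambda}$.
\end{compactenum}
\end{theorem}

\noindent\textbf{Remark.}
With a server, Theorem~\ref{thm:test} yields a bisection.
Suppose $\beta\le R^*_\gamma$ and all own risks are at most $\beta+\omega$.
The workers test the level $\min\{1,\beta+\omega/2\}$ with $\xi=\omega/4$, and the server announces whether there was an alarm.
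If so, $\beta$ increases by $\omega/2$. If not, each worker adopts $\v_i$.
Either way $\omega$ shrinks to $3\omega/4$, so each worker exchanges only $O(\log(1/\eps))$ bits with the server.
The next section proves the resulting guarantee without any server.

\section{Decentralized GDRO}\label{sec:dec}
Without a server, an alarm cannot reach everyone in time. Workers will therefore disagree both about the lower bound and about whether to adopt the new models.

\subsection{Error Decomposition}
Each worker keeps its own lower bound $\beta_i$, and we split its own risk as
\begin{equation}\label{eq:split}
R_i(\w^{(i)})-R^*_\gamma=\big(R_i(\w^{(i)})-\beta_i\big)+\big(\beta_i-R^*_\gamma\big).
\end{equation}

\textbf{Analysis of the lower bounds.}
We shrink the first term of~(\ref{eq:split}) geometrically and keep the second nonpositive.
By Theorem~\ref{thm:test}(iii), an alarm shows only that \emph{some} nearby level is below $R^*_\gamma$.
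So before each test, worker $i$ spreads $\beta_i$ to all workers that could influence an alarm it will hear.
All of them test a level at least as high as the one that $i$ wants to certify, and any alarm that reaches $i$ justifies increasing $\beta_i$.

\textbf{Analysis of the link disagreement.}
If one worker adopted its new model while its neighbor did not, their models could be far apart.
Instead, worker $i$ moves to $\w^{(i)}_+=(1-\mu_i)\w^{(i)}+\mu_i\v_i$, where $\mu_i$ is proportional to the time an alarm takes to reach it. Then
\begin{equation}\label{eq:blend}
\w^{(i)}_+-\w^{(j)}_+=(1-\mu_i)(\w^{(i)}-\w^{(j)})+\mu_i(\v_i-\v_j)+(\mu_i-\mu_j)(\v_j-\w^{(j)}).
\end{equation}
Neighbors hear an alarm at nearly the same time, so the last term is small.

\subsection{Framework Design and Instantiation}
To \emph{flood} a scalar, every worker sends the largest value it has seen over each of its links at the start of every slot.
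Crossing a live link $e$ then takes between $h_e$ and $2h_e$ rounds. Alarms are flooded as bits.
Algorithm~\ref{alg:dec} combines floods with tests, restarting the slots in each phase.

\begin{algorithm}[t]
\caption{\textsc{GDRO-Local}}\label{alg:dec}
\begin{algorithmic}[1]
\STATE Set $J=\lceil\log_{4/3}(1/\eps)\rceil$ and $\tau=\lfloor T/(6J)\rfloor$, and set $\w^{(i)}=\mathbf0$, $\beta_i=0$ for all $i\in[m]$
\FOR{$k=1,\dots,J$}
\STATE Set $\omega_k=(3/4)^{k-1}$ and $\lambda_k=\lceil\ln(4m/\delta)\rceil+J-k$
\STATE Flood the values $\beta_i$ for $4\tau$ rounds, and let $\beta'_i$ be the largest value seen by $i$
\STATE Run \textsc{LevelTest}$(\{\theta_i\},\omega_k/4,\lambda_k,\tau)$ with $\theta_i=\min\{1,\beta'_i+\omega_k/2\}$
\STATE Flood the alarms for $\tau$ rounds, and let $t_i$ be the time at which $i$ first knows of one\\ ($t_i=0$ for its own alarm, and $t_i=\tau$ if it hears none)
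\STATE Set $\mu_i=t_i/\tau$ and $\w^{(i)}\leftarrow(1-\mu_i)\w^{(i)}+\mu_i\v_i$
\STATE Set $\beta_i\leftarrow\max\{\beta'_i,\beta_i+\omega_k/2\}$ if $\mu_i<1$, and $\beta_i\leftarrow\beta'_i$ otherwise
\ENDFOR
\STATE Worker $i$ returns $\w^{(i)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dec}
Let Assumptions~\ref{ass:domain} and~\ref{ass:loss} hold, let $\gamma\ge0$, $\eps,\delta\in(0,1)$ and $T\ge6J$, and write $\Lambda=\ln(2/\eps)\ln(m/(\eps\delta))$.
Algorithm~\ref{alg:dec} uses at most $T$ rounds and, in expectation, $O((1+DG)^2\eps^{-2}\ln(m/\delta))$ samples per worker.
For an absolute constant $C$, it always satisfies
\begin{equation}\label{eq:skew}
\|\w^{(i)}-\w^{(j)}\|\le\gamma+CD\Lambda\frac{h_e}{T}\qquad\text{for every surviving link }e=\{i,j\}.
\end{equation}
With probability at least $1-\delta$, it also satisfies $R_i(\w^{(i)})\le R^*_\gamma+\eps$ for all $i\in[m]$.
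\end{theorem}

Substituting Theorem~\ref{thm:dec} into~(\ref{eq:decomp}) along a shortest path gives our main guarantee.
\begin{corollary}\label{cor:pair}
For $\gamma=0$, with probability at least $1-\delta$,
\[
R_j(\w^{(i)})-R^*\le\eps+CDG\Lambda\frac{\dist(i,j)}{T}\qquad\text{for all }i,j\in[m].
\]
\end{corollary}

On graphs of moderate growth, even the logarithmic dependence on $m$ disappears.
\begin{corollary}\label{cor:ball}
Let $\gamma=0$ and $h_e\equiv1$, with no failures or message errors. Suppose every ball of radius $T+1$ has at most $M$ workers, where $M\ge2$, and run Algorithm~\ref{alg:dec} with $M$ in place of $m$.
For each $j$, with probability at least $1-\delta$, the bound of Corollary~\ref{cor:pair} holds for all $i$ with $M$ in place of $m$.
\end{corollary}
For example, $M=2T+3$ works on a ring of any length.

\section{Discussion of Theoretical Guarantees}
We compare the bounds with earlier ones, treating $D$ and $G$ as constants, and then turn to optimality.

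\textbf{Rounds and samples.}
By Corollary~\ref{cor:pair}, every local model is $2\eps$-optimal for~(\ref{eq:gdro}) after $\widetilde O(\mathrm{diam}/\eps)$ rounds.
\citet{bai} need $\widetilde O(\rho^{-1/2}\eps^{-2})$ rounds. In their model $\mathrm{diam}=O(\rho^{-1/2}\log m)$, because that many accelerated gossip steps give every worker a positive weight on every other.
Our sample bound has the same order as theirs, so it is within a logarithmic factor of the lower bound of \citet{soma}.
If a worker may draw only one sample per round, then some $\eps=\widetilde O(1/\sqrt T)$ makes $b=1$ in every test.
Each model then attains the centralized rate, up to logarithms, on all workers within distance $\sqrt T$.

\textbf{Compression.}
Let $\mathcal C$ be a deterministic compressor, such as Top-$k$, with $\|\mathcal C(\x)-\x\|^2\le(1-\kappa)\|\x\|^2$.
Sending $h_e=\lceil2\kappa^{-1}\ln T\rceil$ successive compressed residuals delivers a vector of norm at most $D$ with error at most $D/T$.
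Thus $\widetilde O(\kappa^{-1}\mathrm{diam}/\eps)$ compressed rounds suffice, with $\mathrm{diam}$ counted in hops. The corresponding bound of \citet{bai} is $\widetilde O(\kappa^{-1}\rho^{-2}\eps^{-2})$.

\textbf{Dependence on distance.}
Call an algorithm \emph{zero-respecting} if each vector that a worker queries, sends or outputs is supported on coordinates that were nonzero in some subgradient it computed or some vector it received.
Local computation and message sizes are unrestricted.
Algorithm~\ref{alg:dec} with exact messages belongs to this class when $\W$ is a ball around the origin.
The next result adapts the chain construction of \citet{arjevani} and \citet{scaman}.
\begin{theorem}\label{thm:pair}
Let $DG\le1/2$. For every connected network without failures, every $i\ne j$ and every $T$, there is a noiseless instance on a ball around the origin, with $R^*=0$, on which every zero-respecting algorithm satisfies
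\[
\max\{R_i(\w^{(i)}),R_j(\w^{(i)})\}\ge\frac{DG}{6}\min\Big\{1,\frac{\dist(i,j)}{T}\Big\}.
\]
\end{theorem}

\textbf{Dependence on $m$.}
Now consider arbitrary randomized algorithms. Workers may know the graph and their own risk functions, share randomness, and send unbounded messages.
Call such an algorithm \emph{$\gamma$-accurate} if $\E[R_i(\w^{(i)})]\le R^*_\gamma+1/16$ for every instance and every $i$.
\begin{theorem}\label{thm:log}
Let $D=1$, $G=1/2$ and $h_e\equiv1$, and let $T=gs$ for positive integers $g$ and $s\le2^g$.
In each case below there is a connected graph with $\ln m=O(g)$ on which every $\gamma$-accurate $T$-round algorithm has an instance and a link $\{i,j\}$ with the stated disagreement.
\begin{compactenum}[(a)]
\item For $\gamma=1/(s\sqrt{24})$: \ $\E\|\w^{(i)}-\w^{(j)}\|\ge\gamma+g/(20T)=\gamma+\Omega((\log m)/T)$.
\item For $\gamma=0$: \ $\E\|\w^{(i)}-\w^{(j)}\|\ge2\sqrt g/(5T)=\Omega(\sqrt{\log m}/T)$.
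\end{compactenum}
\end{theorem}
Algorithm~\ref{alg:dec} with $\eps=\delta=1/32$ is $\gamma$-accurate and has disagreement $\gamma+O((\log m)/T)$.
By part (a), this is optimal up to a constant in the worst case over graphs and $\gamma$.
In that sense, one vector per link per round is as good as unlimited bandwidth.

\section{Conclusion}
Decentralized GDRO does not require network-wide consensus.
A local algorithm serves all pairs of workers at once, at nearly the best rate that first-order methods could give a single pair.
Three gaps remain. We do not know whether the factors $\ln(1/\eps)$ in~(\ref{eq:skew}) are needed.
For $\gamma=0$, the optimal disagreement at constant accuracy lies between $\sqrt{\log m}/T$ and $(\log m)/T$.
Finally, Theorem~\ref{thm:pair} covers only zero-respecting algorithms.
We have not optimized the constants or run experiments.

\appendix
\section{Analysis}
\subsection{Useful Lemmas}
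We use two classical facts.
\begin{lemma}[\citealp{bauschke}, Chapter 4]\label{lem:reflect}
If $\Pi$ is the projection onto a nonempty closed convex set, then $2\Pi-I$ is $1$-Lipschitz and fixes every point of the set.
\end{lemma}
\begin{lemma}[\citealp{erdos}]\label{lem:girth}
For all $k,l\ge3$, there is a $k$-regular graph with girth at least $l$ and $k^{O(l)}$ vertices.
\end{lemma}
The third lemma is the core of the analysis and is proved in Appendix~\ref{app:potential}.
\begin{lemma}\label{lem:potential}
Suppose $\theta_j\ge R^*_\gamma$ for all $j\in[m]$. For any failures and message errors that do not depend on future samples or coin flips, the probability that Algorithm~\ref{alg:test} raises an alarm is at most $e^{-\lambda}$.
\end{lemma}
Throughout, $\lambda\ge2$ because $\lambda$ is an integer and $m\ge2$.

\subsection{The Proof of Theorem~\ref{thm:test}}
\subsubsection{Link disagreement}
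Fix a record of $e$ and one of its updates. Let $\y$ be the old vector, let $\y'=2\hat\x-\y$, and let $\y^+=2\Pi\y'-\y'$ be the new vector before a possible reset. Then
\begin{equation}\label{eq:telescope}
\y^+-\y=2(\Pi\y'-\hat\x).
\end{equation}
We have $\|\y\|\le4D$ and $\|\hat\x\|\le2\sqrt2D$. Since $2\Pi-I$ fixes $\mathbf0$, Lemma~\ref{lem:reflect} gives $\|\y^+\|\le\|\y'\|\le10D$.

Split the updates of the record into epochs that end at its resets.
Each epoch starts from $\y=\mathbf0$, so by~(\ref{eq:telescope}) the sum of $\Pi\y'-\hat\x$ over an epoch has norm at most $5D$.
As $i$ raises no alarm, each of the two records has at most $K$ epochs.
Hence the sum over all updates of $e$ has norm at most $10KD$.

These updates correspond to the first $N=\max\{\lfloor\tau/h_e\rfloor-1,0\}$ slots.
The linear map $(\v,\v')\mapsto\v-\v'$ has norm $\sqrt2$ and sends each $\Pi\y'$ to a vector of norm at most $\gamma$. Therefore
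\[
\Big\|\sum_{\text{first $N$ slots}}(\hat\x_i-\hat\x_j)\Big\|\le N\gamma+10\sqrt2KD.
\]
Removing the message errors changes this sum by at most $2DN/T\le2D$.
Fewer than $2h_e$ rounds lie outside these slots, and any two iterates are within $2D$ of each other. Using $Nh_e\le\tau$ and $K\ge22$, we obtain
\[
\tau\|\v_i-\v_j\|\le h_e\big(N\gamma+10\sqrt2KD+2D\big)+4Dh_e\le\tau\gamma+15KDh_e .
\]
This proves (i), since $K=11\lambda$.

\subsubsection{Own risk}
Let $\x_0=\mathbf0,\x_1,\dots,\x_{b\tau}$ be the iterates of worker $i$, and let $c_s$ be the value of $c$ in step $s$.
Between resets, step $s$ increases $p_i$ by at least $\alpha c_s$, and $p_i$ never exceeds $1+\alpha\le2$.
Without an alarm there are fewer than $K$ resets, so
\begin{equation}\label{eq:csum}
\sum_sc_s\le2K/\alpha.
\end{equation}

Given the past, $c_s$ lies in $[-1,1]$, has mean $\bar c_s=\pi(R_i(\x_{s-1})-\theta_i)$, and has second moment at most $\pi$.
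Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the conditional mean of $e^{-\alpha c_s}$ is at most $\exp(-\alpha\bar c_s+\alpha^2\pi)$.
As $\pi b\tau=n$, it follows that $\E\exp(\alpha\sum_s(\bar c_s-c_s))\le e^{\alpha^2n}$.
By Markov's inequality, with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:conc}
\sum_s(\bar c_s-c_s)\le\alpha n+\lambda/\alpha.
\end{equation}
Suppose~(\ref{eq:csum}) and~(\ref{eq:conc}) both hold. By convexity, $0\le R_i\le1$ and $\alpha n=25\lambda/\xi$,
\[
R_i(\v_i)-\theta_i\le\frac1n\sum_s\bar c_s+\frac1{b\tau}
\le\frac{2K+\lambda}{\alpha n}+\alpha+\frac1n
\le\frac{23\xi}{25}+\frac\xi{25}+\frac\xi{25}=\xi.
\]
This proves (ii).

\subsubsection{Locality of alarms}
Define a second run in which every worker at distance more than $\tau$ from $i$ has level $1$.
It uses the same coin flips, samples, failure times and additive message errors as the real run.
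These failures and errors do not depend on the future, and every level is now at least $R^*_\gamma$. So Lemma~\ref{lem:potential} applies to the second run.

We claim that after round $t$, every worker within distance $\tau-t$ of $i$ has the same state in both runs.
Such a worker has the same level in both runs.
A message it receives over $e$ at the end of round $t$ was sent after round $t-h_e$, by a worker within distance $\tau-(t-h_e)$ of $i$.
The claim follows by induction on $t$.
Hence $i$ raises an alarm in both runs or in neither, which proves (iii). \qed

\subsection{The Proof of Theorem~\ref{thm:dec}}
\subsubsection{Rounds and samples}
The algorithm takes $6J\tau\le T$ rounds.
In stage $k$, a worker draws $10^4\sigma^2\lambda_k/\omega_k^2$ samples in expectation.
Since $\omega_k\ge\eps(4/3)^{J-k}$, the total is at most
\[
\frac{10^4\sigma^2}{\eps^2}\sum_{l\ge0}(\lambda_J+l)\Big(\frac9{16}\Big)^l=O\Big(\frac{(1+DG)^2\ln(m/\delta)}{\eps^2}\Big).
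\]

\subsubsection{Link disagreement}
Let $e=\{i,j\}$ survive. In each stage $|t_i-t_j|\le2h_e$, so the last term of~(\ref{eq:blend}) has norm at most $4Dh_e/\tau$.
If $\mu_i>0$, then $i$ raised no alarm and Theorem~\ref{thm:test}(i) bounds $\|\v_i-\v_j\|$.
If $\mu_i=0$, that term is absent from~(\ref{eq:blend}). In both cases,
\[
\|\w^{(i)}_+-\w^{(j)}_+\|\le\max\Big\{\|\w^{(i)}-\w^{(j)}\|,\ \gamma+\frac{165\lambda_1Dh_e}{\tau}\Big\}+\frac{4Dh_e}{\tau}.
\]
The final disagreement is thus at most $\gamma+(165\lambda_1+4J)Dh_e/\tau$.
Since $J\le\lambda_1$, $\tau\ge T/(12J)$ and $J\lambda_1=O(\Lambda)$, this gives~(\ref{eq:skew}).

\subsubsection{Own risk}
In stage $k$, let $\mathcal H$ be the network of links alive when the test starts.
Call the stage \emph{good} if the following hold for every worker $o$:
\begin{compactenum}[(G1)]
\item If $o$ raises no alarm, then $R_o(\v_o)\le\theta_o+\omega_k/4$.
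\item If $o$ raises an alarm, then some $j$ with $\dist_{\mathcal H}(o,j)\le\tau$ has $\theta_j<R^*_\gamma$.
\end{compactenum}
The history before the test determines $\mathcal H$ and the levels.
Conditioning on it and applying Theorem~\ref{thm:test}(ii) and (iii), we see that all stages are good except with probability
\[
\sum_{k=1}^J2me^{-\lambda_k}\le\frac\delta2\sum_{l\ge0}e^{-l}\le\delta.
\]
On this event, we show by induction that at the start of stage $k$,
\begin{equation}\label{eq:invariant}
\beta_i\le R^*_\gamma\qquad\text{and}\qquad R_i(\w^{(i)})\le\beta_i+\omega_k\qquad\forall i\in[m].
\end{equation}
This holds for $k=1$. Assume it for $k$, and let $\beta_i^+$ be the updated lower bound.

For the first inequality, $\beta'_i\le R^*_\gamma$ because $\beta'_i$ is one of the old lower bounds. This settles the case $\mu_i=1$.
If $\mu_i<1$, then $i$ heard the alarm of some worker $o$.
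Failures are permanent, so the alarm traveled within $\mathcal H$ and $\dist_{\mathcal H}(i,o)\le\tau$.
By (G2), some $j$ with $\dist_{\mathcal H}(i,j)\le2\tau$ has $\theta_j<R^*_\gamma\le1$. In particular, $\theta_j=\beta'_j+\omega_k/2$.
All links of $\mathcal H$ were alive during the preceding flood of $4\tau$ rounds, so $\beta'_j\ge\beta_i$.
Thus $\beta_i+\omega_k/2\le\theta_j<R^*_\gamma$, and $\beta^+_i\le R^*_\gamma$.

For the second inequality, consider the two models being blended.
If the old model has positive weight, then $\mu_i<1$ and
\[
R_i(\w^{(i)})\le\beta_i+\omega_k\le\beta_i^++\omega_k/2.
\]
If $\v_i$ has positive weight, then $i$ raised no alarm, and (G1) gives
\[
R_i(\v_i)\le\beta'_i+3\omega_k/4\le\beta^+_i+3\omega_k/4.
\]
By convexity, $R_i(\w^{(i)}_+)\le\beta_i^++\omega_{k+1}$, which completes the induction.
After stage $J$, (\ref{eq:invariant}) yields $R_i(\w^{(i)})\le R^*_\gamma+(3/4)^J\le R^*_\gamma+\eps$. \qed

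\subsection{The Proof of Corollary~\ref{cor:ball}}
The proof of~(\ref{eq:skew}) does not use the number of workers, so~(\ref{eq:skew}) holds with $M$ in place of $m$.
Now run the algorithm, with the same coin flips and samples, on the subgraph induced by the ball of radius $T+1$ around $j$.
Workers within distance $T$ of $j$ keep all their links, so the output of $j$ is unchanged.
The subgraph has at most $M$ workers, and its optimal value is at most $R^*$.
Theorem~\ref{thm:dec} gives $R_j(\w^{(j)})\le R^*+\eps$ with probability at least $1-\delta$.
Summing~(\ref{eq:skew}) along shortest paths, as in~(\ref{eq:decomp}), finishes the proof. \qed

\subsection{The Proof of Theorem~\ref{thm:pair}}
Let $h=\dist(i,j)$ and $d=\lfloor T/h\rfloor+2$, and let $\W$ be the ball of radius $D$ in $\R^d$.
With the constant $w_0=D/\sqrt d$, define
\[
R_i(\w)=\frac G{\sqrt2}\Big(\sum_{k\in[d]\text{ odd}}(w_k-w_{k-1})^2\Big)^{1/2},\qquad
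R_j(\w)=\frac G{\sqrt2}\Big(\sum_{k\in[d]\text{ even}}(w_k-w_{k-1})^2\Big)^{1/2}.
\]
All other risks are zero, and the oracle returns the subgradient $\mathbf0$ wherever a risk vanishes.
Both functions are convex and $G$-Lipschitz, and they vanish at $w_0\mathbf1\in\W$.
Hence $R^*=0$, and all values are at most $2DG\le1$.

Say that a worker \emph{knows} a coordinate once it is allowed to use it.
Let $t_k$ be the first time at which some worker knows a coordinate of index at least $k$.
The only term that joins the indices below $k$ to those at least $k$ is $w_k-w_{k-1}$, and it belongs to just one of $i$ and $j$.
The other of these two workers can learn a coordinate of index at least $k$ only through a chain of messages from the first, so not before time $t_k+h$.
That other worker owns $w_{k+1}-w_k$, and it must know coordinate $k$ before anyone learns a larger one.
Therefore $t_{k+1}\ge t_k+h$, and $t_d\ge(d-1)h>T$.

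Every output thus has $w_d=0$. The Cauchy--Schwarz inequality gives $\sum_k(w_k-w_{k-1})^2\ge w_0^2/d=D^2/d^2$.
Hence $\max\{R_i(\w),R_j(\w)\}\ge DG/(2d)$, and the claim follows from $d\le3\max\{1,T/h\}$. \qed

\subsection{The Proof of Theorem~\ref{thm:log}}
\subsubsection{The common construction}
Let $B$ be a connected $k$-regular graph whose edges split into $k$ perfect matchings $v\mapsto v^c$, $c\in[k]$.
Suppose its vertices have labels $\x(v)\in\{\pm1/\sqrt k\}^k$ such that $\x(v^c)$ is $\x(v)$ with coordinate $c$ negated.
The network is obtained by replacing each edge of $B$ with a path of $s$ links.
Let $\W$ be the unit ball in $\R^k$.
A vertex $v$ of $B$ has the noiseless risk $R_v(\w)=(1-\langle\x(v),\w\rangle)/2$, and every new vertex has risk zero.

Let $\mathcal I_v$ be the instance in which all risks at $B$-distance more than $g$ from $v$ are replaced by zero. In both cases we will verify that
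\begin{equation}\label{eq:truncated}
R^*_\gamma(\mathcal I_v)\le1/8\qquad\text{for every vertex $v$ of $B$.}
\end{equation}
After $T=gs$ rounds, the output of $v$ has the same law under $\mathcal I_v$ as under the full instance.
So $\gamma$-accuracy gives $\E[R_v(\w^{(v)})]\le3/16$ on the full instance.
Writing $\bar\w_v=\E[\w^{(v)}]$, this says $\langle\x(v),\bar\w_v\rangle\ge5/8$.
Averaging over $v$ and pairing $v$ with $v^c$, we get
\[
\frac58\le\frac1{|B|}\sum_v\sum_{c=1}^kx_c(v)\bar w_{v,c}
=\frac1{2|B|}\sum_v\sum_{c=1}^kx_c(v)(\bar w_{v,c}-\bar w_{v^c,c})
\le\frac{\sqrt k}2\max_{v,c}\|\bar\w_v-\bar\w_{v^c}\|.
\]
By the triangle and Jensen inequalities, some link $\{i,j\}$ on the path that attains this maximum satisfies
\begin{equation}\label{eq:gap}
\E\|\w^{(i)}-\w^{(j)}\|\ge\frac5{4s\sqrt k}.
\end{equation}

\subsubsection{Part (a)}
Let $k=24$. Take the bipartite double cover of a graph from Lemma~\ref{lem:girth}.
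This gives a $k$-regular bipartite graph $H$ with girth at least $2g+12$ and $e^{O(g)}$ vertices, and its edges split into $k$ perfect matchings by K\H{o}nig's theorem.
On $V(H)\times\{\pm1/\sqrt k\}^k$, let matching $c$ follow matching $c$ of $H$ and negate coordinate $c$ of the label.
Let $B$ be a connected component of this graph.
It covers a component of $H$, so its girth is at least $2g+12$. Also $\ln m=O(g+\ln s)=O(g)$.

To verify~(\ref{eq:truncated}), note that the ball of radius $g+5$ around $v$ in $B$ induces a tree, which we root at $v$.
Set $\u_v=\x(v)$. For a vertex $o$ of depth at most $g$ with parent $p$, set
\[
\u_o=\tfrac34\u_p+\tfrac14\x(o).
\]
All coordinates of these vectors have magnitude at most $1/\sqrt k$, so the vectors lie in $\W$.
If $\langle\u_p,\x(p)\rangle\ge3/4$, then $\langle\u_p,\x(o)\rangle\ge3/4-2/k=2/3$. It follows that
\[
\langle\u_o,\x(o)\rangle\ge\tfrac34\cdot\tfrac23+\tfrac14=\tfrac34,\qquad
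\|\u_o-\u_p\|=\tfrac14\|\x(o)-\u_p\|\le\tfrac14\sqrt{2-\tfrac43}=\tfrac1{\sqrt{24}}.
\]
By induction, both bounds hold down to depth $g$.
At depth $g+l$ with $1\le l\le5$, use $1-l/5$ times the vector of the ancestor at depth $g$. Use $\mathbf0$ on the rest of $B$.
These further steps have length at most $1/5\le1/\sqrt{24}$.
Interpolating linearly along each subdivided edge gives a comparator that is feasible for $\gamma=1/(s\sqrt{24})$ and has risk at most $1/8$ at every worker of $\mathcal I_v$.
This proves~(\ref{eq:truncated}). The right-hand side of~(\ref{eq:gap}) equals $\gamma+\gamma/4\ge\gamma+g/(20T)$.

\subsubsection{Part (b)}
Let $B$ be the hypercube of dimension $k=8g$, so that again $\ln m=O(g)$.
A vertex $o$ within $B$-distance $g$ of $v$ has $\langle\x(o),\x(v)\rangle\ge1-2g/k=3/4$.
The single model $\x(v)$ therefore proves~(\ref{eq:truncated}) for $\gamma=0$.
The right-hand side of~(\ref{eq:gap}) is $5/(4s\sqrt{8g})\ge2\sqrt g/(5T)$. \qed

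\subsection{The Proof of Lemma~\ref{lem:potential}}\label{app:potential}
Fix models $\u_1,\dots,\u_m$ that attain $R^*_\gamma$, so that $R_i(\u_i)\le\theta_i$ for all $i$.

For the analysis, attach a list of $bh_e$ vectors to each record $r$ of a link $e$ and each endpoint $i$ of $e$.
Initially, and after each update of $r$, all entries equal $\y_{r,i}$.
While $r$ is active, step $s$ of worker $i$ in the slot replaces entry $s$ by $2\x^+-\y_{r,i}$, where $\x^+$ is the new iterate.
Let $V_{r,i}$ be the average squared distance from the entries to $\u_i$. Define $\Phi=\sum_i\Phi_i$, where
\[
\Phi_i=q_i\big(D^2+\|\x_i-\u_i\|^2+5D^2p_i^2\big)+\sum_{r\text{ held by }i}a_r\big(D^2/2+V_{r,i}\big).
\]
There are at most $m(m-1)$ records, so initially $\Phi\le2mD^2+3m(m-1)D^2\le3m^2D^2$.
We examine each operation of the algorithm.

\textbf{Local steps.}
A step of worker $i$ changes only $\Phi_i$. Drop the index $i$ and write $\tilde\x=\x-\eta p\g$.
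For any $\y\in\R^d$,
\[
\|2\x^+-\y-\u\|^2-\|\y-\u\|^2=4\langle\x^+-\y,\x^+-\u\rangle.
\]
By this identity and the optimality condition for~(\ref{eq:local}), the record terms of $\Phi_i$ change by
\[
\sum_{e\ni i}\frac{4a_{r(e)}}{bh_e}\langle\x^+-\y_{r(e),i},\x^+-\u\rangle
\le-2q\langle\x^+-\tilde\x,\x^+-\u\rangle
\le q\big(\|\tilde\x-\u\|^2-\|\x^+-\u\|^2\big).
\]
The new multiplier satisfies $(p^+)^2\le(p+\alpha c)^2$, and $\eta=5D^2\alpha$. So before any doubling, $\Phi_i$ increases by at most
\[
q\Big(2\eta p\big(c-\langle\g,\x-\u\rangle\big)+\eta^2p^2\|\g\|^2+5D^2\alpha^2c^2\Big).
\]
By convexity, the conditional mean of $c-\langle\g,\x-\u\rangle$ is at most $\pi(R_i(\u_i)-\theta_i)\le0$.
Since $0\le p\le1$, the conditional mean of the increase is at most $\pi\alpha^2\sigma^2D^2q\le\pi\alpha^2\sigma^2\Phi_i$.
By~(\ref{eq:params}), $b\pi\alpha^2\sigma^2=\lambda/\tau$.

\textbf{Doubling at a worker.}
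Let $A=D^2+\|\x_i-\u_i\|^2\le5D^2$.
When $p_i>1$, the worker's term exceeds $q_i(A+5D^2)$, and the doubling replaces it by $2q_iA$.
So $\Phi_i$ does not increase.
Together with the previous paragraph, this shows that the local steps of one round multiply $\E[\Phi]$ by at most $e^{\lambda/\tau}$.

\textbf{Record updates.}
When $r$ is updated, all entries of its two lists have been replaced.
The list at $i$ has mean $2\bar\x_i-\y_{r,i}$, where $\bar\x_i$ is the true average of the slot.
Jensen's inequality and $\|\hat\x_i-\bar\x_i\|\le D/\tau$ give $\|2\hat\x_i-\y_{r,i}-\u_i\|\le\sqrt{V_{r,i}}+2D/\tau$. Hence
\[
\frac{D^2}2+\|2\hat\x_i-\y_{r,i}-\u_i\|^2
\le\Big(1+\frac{2\sqrt2}\tau\Big)^2\Big(\frac{D^2}2+V_{r,i}\Big)
\le e^{6/\tau}\Big(\frac{D^2}2+V_{r,i}\Big).
\]
Add the same bound for $j$, and apply Lemma~\ref{lem:reflect} with the fixed point $\u_e=(\u_i,\u_j)$.
After~(\ref{eq:link}), the record contributes $a_r(D^2+\|\y_r-\u_e\|^2)$ to $\Phi$, which is at most $e^{6/\tau}$ times its previous contribution.

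\textbf{Doubling at a record, and failures.}
We have $\|\u_e\|\le\sqrt2D$.
If $\|\y_r\|>4D$, the record contributes more than $a_r(1+(4-\sqrt2)^2)D^2>7a_rD^2$.
After the doubling and the reset, it contributes at most $2a_r\cdot3D^2$, where $a_r$ is the old weight.
So $\Phi$ does not increase.
Discarding a link only removes nonnegative terms.

\textbf{Combining the bounds.}
Each record is updated at most once per round. After $\tau$ rounds, therefore, $\E[\Phi]\le3m^2D^2e^{\lambda+6}$.
A record is always held by both of its endpoints, so any alarm forces $\Phi\ge2^KD^2$.
We have $3m^2\le e^{2\lambda}$, $e^6\le e^{3\lambda}$ and $2^K=2^{11\lambda}\ge e^{7\lambda}$.
By Markov's inequality, the probability of an alarm is at most $e^{6\lambda-7\lambda}=e^{-\lambda}$. \qed

\end{document}
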